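# Counting the Solutions of Multi-Hypothesis Pose Synchronization

Claude

*Autonomous unpublished manuscript*

## Abstract

When a matcher returns several candidate relative poses per object pair, many sets of absolute poses can agree exactly with the input. This paper asks how many. With $k$ candidates per edge and $n$ objects, symmetry can produce $k^{n-1}$ solutions. We determine the maximum on every connected graph under two assumptions. First, the group of poses composed along loops is locally indicable. This holds for translations, and for planar or upright poses when no loop composes to a nontrivial motion of finite order. Second, every cycle carries an even number of even-sized lists. The maximum is then a count of integer height functions, which gives a discrete Brascamp–Lieb–Luttinger inequality for graphs. For odd $k\ge3$ on a 2-connected graph, the lists of every extremal input consist, in suitable frames, of powers of one motion. On complete graphs with $k$ candidates per pair, we remove the parity assumption. There the bound also holds for arbitrary 3D poses, up to a factor depending only on $k$, unless some list contains a coset of a nontrivial finite group.

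## 1. Introduction

Pose synchronization turns relative poses between pairs of objects into one absolute pose per object. Sun and Huang [1] allow a list of candidates for each pair, since the top-ranked match is often wrong. A longer list is more likely to contain the true relative pose. It also creates false reconstructions that fit a candidate on every edge. No test of cycle-consistency can tell these from the truth.

In this paper, we ask how many exactly consistent reconstructions an input can have, given only its graph and its list sizes. A spanning tree gives the bound $k^{n-1}$. It is attained when every list is the same symmetry group of order $k$, so the question is what remains without symmetry.

Repetition is a second source of ambiguity. In a corridor of identical doors, each pair of scans may match under shifts of $-m,\dots,m$ doors. The solutions are then the integer functions that change by at most $m$ across each edge.

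Our main result is that, for lists of size $2m+1$, this corridor is the worst case on every connected graph. We assume that the loop group is locally indicable. For upright scans, this says exactly that no loop composes to a nontrivial rotation of finite order. On 2-connected graphs, a single repeated motion is the only worst case.

The proof has three steps. The first bounds the number of solutions by the dimension of a quotient of a polynomial ring, even when the poses do not commute. The second bounds this dimension by eliminating objects. The third shows that height functions satisfy the same recursion with equality.

## 2. Related Works

Earlier results fall into three categories.

The first category concerns multiple hypotheses in synchronization. The methods of [1, 2] compute one or several consistent solutions, and Cucuringu and Tyagi [3] propose list synchronization as a research direction. We know of no earlier sharp bound on the number of solutions without symmetry.

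The second category consists of rearrangement inequalities. For integer lists on a single cycle, our problem is to count solutions of one linear equation. That case is due to Hardy, Littlewood and Gabriel [4, Ch. X]; see also Lev [5]. Their inequalities can be iterated along series and parallel compositions. The antichain viewpoint on one equation goes back to Erdős [6], and two-element lists in general groups are treated in [7].

For arbitrary systems of linear forms, Rogers [8] and Brascamp, Lieb and Luttinger [9] proved that centered intervals maximize the *volume* of the solution set. This does not give the discrete bound: thickening each of the $k$ candidates to a short interval returns only $k^{n-1}$. To our knowledge, Theorem 1 is new for general graphs even over $\mathbb Z$.

The third category concerns ideals generated by powers of linear forms. Passing from a finite set to the top-degree parts of its equations is the method of orbit harmonics [10]. Sturmfels and Xu [11] compute the Hilbert functions of our ideals for cycles and for $K_4$. Konoike, Miyashita and Tani [12] describe the harmonic spaces of lattice points in alcoved polytopes. The fiber count in our Step III is the Fourier–Motzkin argument that they also use. Their results concern the height functions themselves, whereas we must bound all inputs with the same list sizes. Our Step II is a dual form of hyperplane restriction in the Horace method [13]. The induction through homomorphisms to $\mathbb Z$ in Step I follows Higman [14].

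## 3. Approach

Section 3.1 states the problem and the main theorem. Sections 3.2 to 3.4 present the three steps. Their proofs are in Appendix A.

### 3.1. Problem Statement and Approach Overview

**Problem statement.** Let $G$ be a connected simple graph on $\{1,\dots,n\}$ and let $\Gamma$ be a group, such as $SE(3)$. An *input* $L$ assigns a finite list $L_{ij}\subset\Gamma$ to each edge, with $L_{ji}=L_{ij}^{-1}$. A *solution* is a tuple $(T_1,\dots,T_n)$ with $T_1=1$ and
$$T_i^{-1}T_j\in L_{ij}\quad\text{on every edge.}$$
Let $N(L)$ be the number of solutions.

A *change of frames* replaces $L_{ij}$ by $U_iL_{ij}U_j^{-1}$. It preserves $N(L)$, through $T_i\mapsto U_1T_iU_i^{-1}$. If $U$ is a solution, every new list contains $1$. We then call the input *normalized*.

**Definition 1.** The *loop group* of $L$ consists of all products of candidates along closed walks at object 1. A group is *locally indicable* if each of its nontrivial finitely generated subgroups has a homomorphism onto $\mathbb Z$.

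A change of frames conjugates the loop group. For a normalized input, the loop group is generated by the lists. Section 4.1 gives the pose groups to which the definition applies.

**Definition 2.** A *size pattern* $\mathbf k$ assigns $k_{ij}\in\{0,1,\dots,\infty\}$ to each unordered pair, so that the finite entries form a connected graph. The pattern of $L$ is $|L_{ij}|$ on edges and $\infty$ elsewhere. A pattern is *balanced* if every cycle of its graph has an even number of even entries.

Patterns whose finite entries are all odd are balanced. So are constant patterns on bipartite graphs.

**Definition 3.** A *height function* for $\mathbf k$ is a vector $h\in\mathbb Z^n$ with $h_1=0$ and
$$h_j-h_i\in\{-k_{ij}+1,\ -k_{ij}+3,\ \dots,\ k_{ij}-1\}\tag{1}$$
for each finite entry. The set in (1) is empty if $k_{ij}=0$. Let $H(\mathbf k)$ count the height functions.

If every edge has size $2m+1$, then $h/2$ ranges over the *$m$-Lipschitz functions* vanishing at object 1. These are the integer functions that change by at most $m$ across each edge.

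**Theorem 1.** *If the loop group of $L$ is locally indicable and its size pattern $\mathbf k$ is balanced, then*
$$N(L)\le H(\mathbf k).$$
*Equality holds for the lists (1), regarded as translations along a line.*

**Approach overview.** Let $R_n\subset\mathbb Q[x_1,\dots,x_n]$ be the subring generated by the differences $x_i-x_j$. Define
$$I(\mathbf k)=\big((x_i-x_j)^{k_{ij}}:k_{ij}<\infty\big)\subset R_n,\qquad \alpha(\mathbf k)=\dim_{\mathbb Q}R_n/I(\mathbf k).$$
The differences along any spanning tree are polynomial coordinates for $R_n$, so $\alpha(\mathbf k)$ is finite. Step I proves $N(L)\le\alpha(\mathbf k)$ without the balance assumption. Steps II and III prove $\alpha(\mathbf k)=H(\mathbf k)$ for balanced patterns.

### 3.2. Step I: From Poses to Polynomials

Orient the edges, and write $\ell_e=x_j-x_i$ for $e=(i,j)$. For an ideal $J$, let $\operatorname{top}(J)$ be the ideal spanned by the top-degree homogeneous parts of its elements. We first show that splitting the lists into labeled parts cannot increase the total value of $\alpha$.

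**Proposition 1.** *Write $k_e=\sum_{s\in\mathbb Z}k_{e,s}$ with nonnegative integers $k_{e,s}$. For $z\in\mathbb Z^n$ with $z_1=0$, put $k^z_e=k_{e,\ell_e(z)}$. Let $J$ be generated by the polynomials $\prod_s(\ell_e-s)^{k_{e,s}}$. Then*
$$\sum_z\alpha(\mathbf k^z)=\dim R_n/J\le\alpha(\mathbf k),\tag{2}$$
*with equality if and only if $\operatorname{top}(J)=I(\mathbf k)$.*

A homomorphism from the loop group to $\mathbb Z$ supplies such labels. Local indicability lets us keep splitting until no choices remain.

**Proposition 2.** *If the loop group of $L$ is locally indicable, then $N(L)\le\alpha(\mathbf k)$.*

### 3.3. Step II: Object Elimination

Suppose that $n\ge2$ and all entries are positive. Let $\mathbf k^-$ be obtained by lowering every finite $k_{in}$ by one. On the first $n-1$ objects, define
$$k'_{ij}=\min(k_{ij},\ k_{in}+k_{jn}-1).\tag{3}$$

**Proposition 3.** *We have $\alpha(\mathbf k)\le\alpha(\mathbf k^-)+\alpha(\mathbf k')$, with equality if and only if $I(\mathbf k)\cap R_{n-1}=I(\mathbf k')$.*

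This is the reason for passing to polynomials. Composing two actual lists through object $n$ can give $k_{in}k_{jn}$ relative poses. In the quotient ring, the cost is only $k_{in}+k_{jn}-1$.

### 3.4. Step III: Counting Height Functions

**Proposition 4.** *If $\mathbf k$ is balanced, has positive entries and $n\ge2$, then $\mathbf k^-$ and $\mathbf k'$ are balanced and*
$$H(\mathbf k)=H(\mathbf k^-)+H(\mathbf k').$$

*Proof of Theorem 1.* If $n=1$, then $\alpha=H=1$. If some entry is zero, then $\alpha=H=0$. Induct on $n$, and then on the sum of the finite entries. Propositions 3 and 4 give $\alpha\le H$ for all balanced patterns. Proposition 2, applied to the lists (1), gives $H\le\alpha$. Hence
$$\alpha(\mathbf k)=H(\mathbf k)\quad\text{for balanced }\mathbf k,\tag{4}$$
and the theorem follows from Proposition 2. ∎

In particular, equality holds in Proposition 3 for balanced patterns.

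## 4. Evaluation

This section evaluates the bound on pose groups, on extremal inputs, and on specific graphs. Deferred proofs are in Appendices B to D.

### 4.1. Results on Pose Groups

A rigid motion is *upright* if its rotation part fixes the vertical direction. Translations and planar motions are upright.

**Proposition 5.** *A group of upright motions is locally indicable if and only if it is torsion-free. A subgroup of $SE(3)$ whose rotation parts form a free group is locally indicable.*

The bound also survives small perturbations of translation inputs.

**Proposition 6.** *For every size pattern $\mathbf k$ there is an $\varepsilon>0$ such that the following hold for inputs with that pattern.*

*(a) If $\Gamma=SE(3)$ and any two rotation parts in the same list differ by an angle of at most $\varepsilon$, then $N(L)\le\alpha(\mathbf k)$.*

*(b) Suppose that $\Gamma=\mathbb R^3$ and that candidates in the same list are at least distance 1 apart. Then at most $\alpha(\mathbf k)$ selections of one candidate per edge can be fitted with all residuals at most $\varepsilon$.*

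Theorem 1 extends to weighted candidates, where it takes the usual form of a rearrangement inequality.

**Corollary 1.** *Let $\Gamma$ be locally indicable. For each edge, let $w_e:\Gamma\to[0,\infty)$ have finite support, and suppose that every nonempty set $\{w_e>t\}$, $t\ge0$, has odd size. Let $w_e^*$ be the symmetric decreasing function on $\mathbb Z$ with superlevel sets of the same sizes. Then*
$$\sum_{T\in\Gamma^n,\,T_1=1}\ \prod_{e=(i,j)}w_e(T_i^{-1}T_j)\ \le\sum_{f\in\mathbb Z^n,\,f_1=0}\ \prod_{e=(i,j)}w_e^*(f_j-f_i).$$

*Proof.* Write $w_e=\int_0^\infty\mathbf 1_{\{w_e>t_e\}}\,dt_e$ and apply Theorem 1 for each choice of $(t_e)$. ∎

### 4.2. Results on Extremal Inputs

**Theorem 2.** *Let $G$ be 2-connected with $n\ge3$, and let every list have size $2m+1\ge3$. Suppose that the loop group is locally indicable. Then $N(L)=H(\mathbf k)$ if and only if, after a change of frames, every list equals $\{g^{-m},\dots,g^m\}$ for one element $g$ of infinite order.*

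For example, $g$ is a translation in a corridor and a screw motion on a spiral staircase.

### 4.3. Results on Grids and Complete Graphs

On a square grid with two candidates per edge, height functions are the configurations of square ice. Their growth rate is known [15, 16]. By Theorem 1, the maximum for locally indicable loop groups is
$$\big((4/3)^{3/2}+o(1)\big)^n,\qquad (4/3)^{3/2}\approx1.54.$$

On complete graphs we can treat even sizes and arbitrary groups. Define
$$B(n,k)=\begin{cases}(m+1)^n-m^n,&k=2m+1,\\ n\,m^{n-1},&k=2m.\end{cases}$$

**Theorem 3.** *Let $G$ be complete and let every list have size $k\ge2$.*

*(a) The maximum of $N(L)$ over inputs with locally indicable loop group is exactly $B(n,k)$.*

*(b) In any group, if no list contains a coset of a nontrivial finite subgroup, then $N(L)\le(k+1)^{3k+1}B(n,k)$.*

For fixed $k$, an exponential growth rate above $\lceil k/2\rceil$ therefore forces a symmetry to appear within a single list.

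The ScanNet experiments of [1] use up to 25 scans and four candidates per pair. For a complete graph of that size, the maximum in (a) is about $4.2\times10^8$. The spanning-tree bound is about $2.8\times10^{14}$.

## 5. Limitations

For general unbalanced patterns we prove only $N(L)\le\alpha(\mathbf k)$, and we do not know whether progressions are optimal.

Theorem 1 does not cover every torsion-free subgroup of $SE(3)$. The Hantzsche–Wendt group, for instance, is not locally indicable. Theorem 3(b) covers such groups only on complete graphs and up to a factor depending on $k$.

Finally, a solution must agree with a candidate on every edge. Noise enters only through Proposition 6(b), whose tolerance is not explicit and depends on the graph. We make no claim about the cost of finding a solution.

## 6. Conclusion

For locally indicable loop groups and balanced list sizes, the largest number of consistent reconstructions is the number of height functions on the observation graph. With a constant odd list size of at least three on a 2-connected graph, only a single repeated motion attains it. On complete graphs, excluding symmetric lists lowers the worst-case growth rate from $k$ to $\lceil k/2\rceil$ for arbitrary 3D poses.

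## A. Proofs for Section 3

**Proof of Proposition 1.** Use the edges of a spanning tree as coordinates. This shows that $R_n/J$ is finite-dimensional and that all its complex zeros are integer points $z$, normalized by $z_1=0$. Hence $R_n/J$ is the product of its localizations at these points.

At $z$, every factor $\ell_e-s$ with $s\ne\ell_e(z)$ is a unit. After translation by $z$, the localization is therefore $R_n/I(\mathbf k^z)$. This proves the equality in (2).

Filtering by degree gives $\dim R_n/J=\dim R_n/\operatorname{top}(J)$. The generators of $J$ have top parts $\ell_e^{k_e}$, so $I(\mathbf k)\subset\operatorname{top}(J)$. The inequality and its equality condition follow. ∎

**Proof of Proposition 2.** Induct on the total number of candidates. We may assume $N(L)>0$ and normalize. Let $\Lambda$ be the loop group. If $\Lambda$ is trivial, all lists are $\{1\}$ and $N=\alpha=1$.

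Otherwise, choose a surjective homomorphism $\phi:\Lambda\to\mathbb Z$. For $z\in\mathbb Z^n$ with $z_1=0$, put
$$L^z_e=\{a\in L_e:\phi(a)=\ell_e(z)\}.$$
Since $G$ is connected, every solution $T$ of $L$ has its entries in $\Lambda$. It solves exactly one $L^z$, namely the one with $z_i=\phi(T_i)$.

Some list contains both $1$ and an element outside $\ker\phi$. Thus every $L^z$ has fewer candidates than $L$, and its loop group lies in $\Lambda$. Induction and Proposition 1, with $k_{e,s}=|L_e\cap\phi^{-1}(s)|$, give
$$N(L)=\sum_zN(L^z)\le\sum_z\alpha(\mathbf k^z)\le\alpha(\mathbf k).\tag{5}$$
∎

**Proof of Proposition 3.** Let $D=\partial/\partial x_n$ and $y_i=x_n-x_i$. For each $i<n$, we have $R_n=R_{n-1}[y_i]$, and $D$ acts as $d/dy_i$. Hence $D$ is surjective with kernel $R_{n-1}$. Moreover,
$$D(y_i^aR_n)=y_i^{a-1}R_n\quad(a\ge1),\qquad D(fR_n)=fR_n\quad(f\in R_{n-1}).$$
Summing over the generators gives $D(I(\mathbf k))=I(\mathbf k^-)$.

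So $D$ induces a linear surjection $R_n/I(\mathbf k)\to R_n/I(\mathbf k^-)$. If $Df\in I(\mathbf k^-)$, then $Df=Dg$ for some $g\in I(\mathbf k)$, and $f-g\in R_{n-1}$. The kernel is therefore the image of $R_{n-1}$, and
$$\alpha(\mathbf k)=\alpha(\mathbf k^-)+\dim R_{n-1}/\big(I(\mathbf k)\cap R_{n-1}\big).$$
Every term of $(y_i-y_j)^{k_{in}+k_{jn}-1}$ is divisible by $y_i^{k_{in}}$ or by $y_j^{k_{jn}}$. Thus $I(\mathbf k')\subset I(\mathbf k)\cap R_{n-1}$, which proves both claims. ∎

**Proof of Proposition 4.** Balance is equivalent to the existence of $\pi\in\{0,1\}^n$ with $\pi_1=0$ and $k_{ij}-1\equiv\pi_i+\pi_j\pmod2$ for all finite entries. By connectivity, the height functions are exactly the integer vectors with
$$h_1=0,\qquad h_i\equiv\pi_i\pmod 2,\qquad|h_i-h_j|\le k_{ij}-1.$$
Flipping $\pi_n$ shows that $\mathbf k^-$ is balanced. Restricting $\pi$ shows that $\mathbf k'$ is balanced.

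Fix $h_1,\dots,h_{n-1}$ satisfying the conditions that do not involve $n$. Taking extrema over the neighbors of $n$, put
$$a=\max_i(h_i-k_{in}+1),\qquad b=\min_i(h_i+k_{in}-1).$$
Both numbers have parity $\pi_n$. The admissible values of $h_n$ are $a,a+2,\dots,b$ for $\mathbf k$, and $a+1,a+3,\dots,b-1$ for $\mathbf k^-$. The two counts differ by one if $a\le b$, and both are zero otherwise.

Finally, $a\le b$ holds exactly when $|h_i-h_j|\le k_{in}+k_{jn}-2$ for all neighbors $i,j$ of $n$. This says that $(h_1,\dots,h_{n-1})$ is a height function for $\mathbf k'$. ∎

## B. Proofs for Section 4.1

We use that a nontrivial finitely generated torsion-free abelian group maps onto $\mathbb Z$.

**Proof of Proposition 5.** Locally indicable groups are clearly torsion-free. Conversely, let $K$ be a nontrivial, finitely generated, torsion-free group of upright motions. Vertical displacement is a homomorphism $K\to\mathbb R$, and we are done if it is nonzero.

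Otherwise $K\subset SE(2)$. A planar motion with a nontrivial rotation part of finite order is a rotation about a point, so it has finite order. Hence the image of $K$ in $SO(2)$ is torsion-free. Either this image is nontrivial or $K$ consists of translations. In both cases $K$ maps onto $\mathbb Z$.

For the second statement, a nontrivial finitely generated subgroup either has a nontrivial free image in $SO(3)$ or consists of translations. ∎

**Proof of Proposition 6.** Suppose there are counterexamples indexed by $s$, with $\varepsilon_s\to0$.

(a) Normalize them. This preserves angles within lists, so all rotation parts tend to the identity. Enumerate each list and $\alpha(\mathbf k)+1$ solutions, and pass to a nonprincipal ultrapower of $SE(3)$. This gives a normalized input with pattern $\mathbf k$ and more than $\alpha(\mathbf k)$ solutions. To contradict Proposition 2, we show that its loop group is locally indicable.

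Take a nontrivial finitely generated subgroup. If all its rotation parts are trivial, it is torsion-free abelian. Otherwise, let $\eta_s\to0$ be the largest value of $\|Q_s-I\|$ among the rotation parts $Q$ of its generators. For fixed elements of the subgroup,
$$Q_sQ'_s-I=(Q_s-I)+(Q'_s-I)+O(\eta_s^2).$$
Hence the ultralimit of $(Q_s-I)/\eta_s$ is a homomorphism to the additive group $\mathbb R^{3\times3}$. Some generator has an image of norm one, so the subgroup maps onto $\mathbb Z$.

(b) Enumerate the lists. After passing to a subsequence, the same $\alpha(\mathbf k)+1$ selections can be fitted for every $s$. Consider the real vector space of sequences in $\mathbb R^3$ modulo the sequences that are $O(\varepsilon_s)$. In this space the candidates of each list remain distinct, and the selections give distinct exact solutions. This contradicts Proposition 2. ∎

## C. Proof of Theorem 2

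We use two published facts about a product of chains of sizes $b_1,\dots,b_l$. Its *ranks* are the level sets of the coordinate sum.

- **Stanley [17].** On $\mathbb Q[t_1,\dots,t_l]/(t_1^{b_1},\dots,t_l^{b_l})$, multiplication by $\sum t_r$ is injective up to the middle degree and surjective afterwards. Its cokernel is our quotient ring for a cycle with list sizes $b_r$. Thus $\alpha$ for that cycle equals the size of a largest rank.
- **The LYM inequality [18].** Every antichain $A$ satisfies $\sum_{y\in A}1/W(y)\le1$, where $W(y)$ is the size of the rank containing $y$.

Write $[-m,m]$ for the integer interval, and let $M_l=\{y\in[-m,m]^l:\sum y_r=0\}$.

**Lemma 1.** *For $l\ge2$, the only antichain of size $|M_l|$ in $[-m,m]^l$ is $M_l$.*

*Proof.* Let $W_l(j)$ count the vectors with sum $j$. It is even in $j$, and we claim that it strictly decreases for $0\le j\le lm+1$. For $l=2$ it equals $2m+1-j$ there. The inductive step follows from
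$$W_l(j)-W_l(j+1)=W_{l-1}(j-m)-W_{l-1}(j+m+1).$$
So $M_l$ is the unique largest rank, and the LYM inequality applies. ∎

**Lemma 2.** *Let $l\ge3$, and let $\lambda_1,\dots,\lambda_l$ map $[-m,m]$ to a group, with $\lambda_r(0)=1$. If $\lambda_1(y_1)\cdots\lambda_l(y_l)=1$ on $M_l$, then there is a $g$ with $\lambda_r(a)=g^a$ for all $r$ and $a$.*

*Proof.* Vectors with two nonzero entries give $\lambda_r(a)=\lambda_{r'}(-a)^{-1}$ for $r\ne r'$. Using a third index, all $\lambda_r$ equal one map $\lambda$, and $\lambda(-a)=\lambda(a)^{-1}$. The vector $(a,1,-a-1,0,\dots,0)$ gives $\lambda(a+1)=\lambda(a)\lambda(1)$ for $0\le a<m$. ∎

The lists in Theorem 2 clearly attain the bound. Conversely, suppose $N(L)=H(\mathbf k)$. Normalize, and choose $\phi$ as in the proof of Proposition 2. By (4), equality holds throughout (5), so
$$\operatorname{top}(J)=I(\mathbf k),\qquad N(L^z)=\alpha(\mathbf k^z)\ \text{ for all }z.\tag{6}$$
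For each directed edge $e$, let $\phi_e:[-m,m]\to\mathbb Z$ enumerate the multiset $\phi(L_e)$ in nondecreasing order.

**Equality passes to isometric cycles.** Call a cycle $C$ *isometric* if $d_C=d_G$ on its vertices. Let $R_C$, $I_C$ and $J_C$ be the ring and ideals defined using only such a cycle.

Eliminate the vertices outside $C$ one at a time. The patterns remain positive and balanced, so equality holds in Proposition 3 at each step. Hence $I(\mathbf k)\cap R_C=I(\tilde{\mathbf k})$ for the resulting pattern $\tilde{\mathbf k}$.

By (3), each finite $\tilde k_{ij}-1$ is $2m$ times the length of a walk from $i$ to $j$ in $G$. Thus $\tilde k_{ij}\ge2m\,d_C(i,j)+1$. Expanding $x_i-x_j$ along a shortest arc shows that its $\tilde k_{ij}$-th power lies in $I_C$. Therefore
$$\operatorname{top}(J_C)\subset I(\mathbf k)\cap R_C=I_C,$$
and equality holds in (2) for $C$.

**The labels form progressions.** Direct the edges $e_1,\dots,e_l$ along $C$. For each $s\in\mathbb Z^l$ with sum zero, consider the box $\prod_r\phi_{e_r}^{-1}(s_r)$. Choose a largest rank in each nonempty box, and let $A$ be the union of these ranks. Stanley's theorem, equality in (2), and (4) give $|A|=|M_l|$.

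The set $A$ is an antichain. Indeed, if $y\le y'$ lie in boxes $s$ and $s'$, then $s\le s'$. Both have sum zero, so $s=s'$. Then $y$ and $y'$ lie in one rank and are equal.

By Lemma 1, $A=M_l$. Hence $\sum_r\phi_{e_r}(y_r)=0$ on $M_l$. Applying Lemma 2 to the maps $\phi_{e_r}-\phi_{e_r}(0)$ gives an integer $\delta$ with
$$\sum_{e\in C}\phi_e(0)=0,\qquad\phi_e(a)=\phi_e(0)+\delta a\quad(e\in C).\tag{7}$$
Reversing an edge negates $\phi_e(0)$ and preserves $\delta$.

A cycle that is not isometric has a shortcut, internally disjoint from it, which splits it into two shorter cycles sharing an edge. By induction on length, (7) holds on every cycle. Any two edges of a 2-connected graph lie on a common cycle, so $\delta$ is the same on all edges.

The first part of (7) gives $z^0\in\mathbb Z^n$ with $z^0_1=0$ and $\phi_e(0)=\ell_e(z^0)$. Also $\delta\ne0$, since $\phi$ is nonconstant on some list.

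**The progressions lift to poses.** We now know that $\phi$ is injective on each list. Let $\lambda_e(a)\in L_e$ be the element with label $\phi_e(a)$. For every $m$-Lipschitz $f$ with $f_1=0$, the input $L^{z^0+\delta f}$ has the singleton lists $\{\lambda_e(\ell_e(f))\}$. By (6), it has a solution. Change frames by the solution for $f=0$, so that $\lambda_e(0)=1$ on every edge.

On an isometric cycle $C$, each $y\in M_l$ is the vector of increments of an $m$-Lipschitz function $f$ on $C$. This function extends to $G$ by
$$v\mapsto\min_{u\in C}\big(f(u)+m\,d_G(u,v)\big),$$
and we may shift it to vanish at object 1. Hence $\lambda_{e_1}(y_1)\cdots\lambda_{e_l}(y_l)=1$.

Lemma 2 gives $\lambda_e(a)=g^a$ on $C$, and reversing an edge preserves $g$. The shortcut argument above shows that one $g$ serves all edges. It is nontrivial and lies in a locally indicable group, so it has infinite order. ∎

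## D. Proof of Theorem 3

Put $m=\lfloor k/2\rfloor$ and $\rho=k-m$. For both parities,
$$B(1,k)=1,\qquad B(n,k)=m\,B(n-1,k)+\rho^{n-1}.\tag{8}$$

**(a)** Apply Proposition 3 to object $n$ a total of $m$ times. Before each application, the entries at $n$ are at least $\rho+1$. So each $\mathbf k'$ is the constant pattern $k$ on $n-1$ objects. The final pattern has entries $\rho$ at $n$, and its $\alpha$ is at most $\rho^{n-1}$. Induction with (8) gives $\alpha(\mathbf k)\le B(n,k)$, and Proposition 2 gives the upper bound.

For sharpness, use integer lists and translate each solution to have minimum zero.

If $k=2m+1$, take all lists equal to $[-m,m]$. The solutions are the vectors in $[0,m]^n$ with a zero entry, of which there are $(m+1)^n-m^n$.

If $k=2m$, take $L_{ij}=[-m+1,m]$ for $i<j$, and let $p$ be the position of the last zero. The constraints say exactly that earlier entries lie in $[0,m-1]$ and later entries lie in $[1,m]$. This gives $nm^{n-1}$ solutions.

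**(b)** We use the following consequence of the theorems of Kemperman and Olson [19, 20]. If $X$ and $Y$ are finite nonempty subsets of a group, and $XY$ contains no coset of a nontrivial finite subgroup, then $|XY|\ge|X|+|Y|-1$.

For any group elements $T_1=1,T_2,\dots,T_{n-1}$, put $F_j=\bigcap_{i\le j}T_iL_{in}$. A solution on the first $n-1$ objects has $|F_{n-1}|\le k$ extensions. Let $N'$ count these partial solutions, and let $Z$ count all tuples with $|F_{n-1}|\ge m+1$. Then
$$N(L)\le mN'+kZ.\tag{9}$$

To bound $Z$, choose $T_2,\dots,T_{n-1}$ in order. Suppose $|F_{j-1}|=f\ge m+1$. At most $k^2$ choices of $T_j$ leave $F_j$ nonempty. The set $X$ of choices with $F_j=F_{j-1}$ satisfies $X^{-1}F_{j-1}\subset L_{jn}$, so $|X|\le k+1-f$. This bound is $\rho$ when $f=m+1$, and at most $\rho-1$ when $f\ge m+2$.

The sequence $|F_j|$ is nonincreasing and drops at most $k$ times. It is determined by the numbers $u_f$ of its terms equal to $f$, for $m+2\le f\le k$. Summing over these numbers gives
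$$Z\le k^{2k}\rho^{n-2}\prod_{f=m+2}^{k}\ \sum_{u\ge0}(1-1/\rho)^{\max(u-1,0)}\le k^{2k}(1+\rho)^k\rho^{n-2}.$$
Thus $kZ\le(k+1)^{3k+1}\rho^{n-1}$. Induction using (8) and (9) completes the proof. ∎
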